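\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\PB}{\textup{[\textbf{PBLP}]}}
\newcommand{\OB}{\textup{[\textbf{OBLP}]}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Running Time of Pessimistic Bilevel Linear Programming\\ in Fixed Dimensions: A Quadratic Exponent, Tight under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assuming the Strong Exponential Time Hypothesis (SETH), we determine, up to a universal additive constant, the best running-time exponent for bilevel linear programs whose follower has a fixed number $m\ge2$ of constraints. Variables are nonnegative, feasible sets are bounded, and $N$ is the input length with all matrices written in full. First, we solve the \textit{pessimistic} problem, with any number of coupling constraints, in time $N^{(m-1)\lfloor m/2\rfloor+O(1)}$. This roughly halves the best known exponent. Second, we prove that, for every $m\ge3$ and $\varepsilon>0$, time $O(N^{(m-1)\lfloor m/2\rfloor-\varepsilon})$ is impossible under SETH. The \textit{optimistic} problem takes time $N^{\lfloor m/2\rfloor+O(1)}$, so pessimism turns a linear exponent into a quadratic one. Each of the first $m-1$ coupling constraints adds $\lfloor m/2\rfloor$ to the exponent, and further ones add nothing. When their number is fixed, the same exponent gives, unconditionally, the worst-case number of convex pieces of the feasible set. Finally, we find the corresponding exponent for fixed numbers of follower variables and coupling constraints, and we show that a quadratic exponent requires $\Omega(m^2)$ leader variables.
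\end{abstract}

\section{Introduction}\label{sec:intro}

Many hard optimization problems become polynomially solvable once one of their dimensions is fixed. The value of such a result depends on how the degree of the polynomial grows with that dimension. Two problems that are both polynomial in every fixed dimension may still be far apart.

We show that this happens for the two standard readings of a \textit{bilevel} problem. In such a problem a \textit{leader} commits to a decision, and a \textit{follower} responds by solving an optimization problem that depends on it. An \textit{optimistic} leader may pick among the follower's optimal responses, whereas a \textit{pessimistic} leader has to be prepared for all of them. It has long been asked how much harder the second task is. A pessimistic problem can be rewritten as an optimistic one with a larger follower \cite{Henke,Zeng}, so the question is sharpest when the size of the follower is restricted.

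\subsection{Bilevel Linear Programs}

The leader chooses $\x$ in a polyhedron $\tilde X\subseteq\R^{n_l}_+$. The follower's feasible set and \textit{reaction set} are
\[
Y(\x):=\{\y\in\R^{n_f}_+:\ \mathbf{A}_f\x+\mathbf{G}_f\y\le\mathbf{h}_f\},
\qquad
R(\x):=\argmin_{\y\in Y(\x)}\mathbf{d}_f^\top\y ,
\]
where $\mathbf{G}_f$ has $m_f$ rows. The pessimistic \textit{bilevel linear program} (BLP) with $k\ge1$ \textit{coupling constraints} is \cite{KP,Wiesemann}
\begin{subequations}
\begin{align}
\PB:\quad \min_{\x\in\tilde X}\ &\mathbf{c}^\top\x\\
\text{s.t. }&\mathbf{a}_j^\top\x+\bg_j^\top\y\le h_j\quad\forall\,\y\in R(\x),\ \forall\,j\in[k].\label{eq:coupling}
\end{align}
\end{subequations}
The optimistic problem \OB{} only asks for one $\y\in R(\x)$ that satisfies all $k$ inequalities. A leader objective that depends on $\y$ is accommodated by one more leader variable and one more coupling constraint. All data are rational, and $N$ is their binary encoding length, with every matrix entry listed.

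BLPs are strongly NP-hard \cite{Hansen}, and they remain NP-hard with one leader variable \cite{SC}. The optimistic problem is polynomial for fixed $n_f$ \cite{Deng,Liu}. Ketkov and Prokopyev \cite{KP} settled the remaining cases. They proved that \PB{} is NP-complete for fixed $n_f$, and that both problems are polynomial for fixed $m_f=m$. Their two algorithms differ greatly in cost: the optimistic one solves $O(n_f^{m})$ linear programs, and the pessimistic one $O(n_f^{m^2+3m+1})$. Buchheim and Duer \cite{BD} then showed that both problems are W[P]-hard with respect to $m$, and that the optimistic one is W[P]-complete. Thus the exponents are expected to grow with $m$. These results do not say how fast they grow, or whether the gap between the two algorithms is real.

We prove that the gap is real and determine its size. Let
\begin{equation}\label{eq:omega}
\omega(m,k):=\min\{k,\,m-1\}\cdot\lfloor m/2\rfloor .
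\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Fixed parameter & Optimistic & Pessimistic, $k$ fixed & Pessimistic, $k$ arbitrary\\
\midrule
$m_f=m\ge2$ & $\lfloor m/2\rfloor$ & $\min\{k,m-1\}\lfloor m/2\rfloor$ & $(m-1)\lfloor m/2\rfloor$\\
$n_f=d\ge2$ & $d$ & $kd$ & NP-hard (see also \cite{KP})\\
\bottomrule
\end{tabular}
\caption{Running-time exponents under Assumption \textbf{A1}. An entry $\omega$ means that time $N^{\omega+O(1)}$ suffices and that, if $\omega\ge2$, SETH excludes time $O(N^{\omega-\varepsilon})$ for every $\varepsilon>0$.}
\label{tab}
\end{table}

Our results hold under the usual boundedness assumption, stated as \textbf{A1} below, and are summarized in Table~\ref{tab}.
\begin{itemize}
\item For fixed $m_f=m\ge2$, \PB{} can be solved in time $N^{\omega(m,k)+O(1)}$ (Theorem~\ref{thm:alg}). The proof also shows that the problem is in W[P], and hence W[P]-complete (Corollary~\ref{cor:wp}).
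\item Under SETH, time $O(N^{\omega(m,k)-\varepsilon})$ is impossible whenever $\omega(m,k)\ge2$ (Theorem~\ref{thm:seth}). This is our main result.
\item For fixed $m$ and $k$, and with no complexity hypothesis, the feasible set has $\Theta(n_f^{\omega(m,k)})$ convex pieces in the worst case. The worst-case number of integer variables needed in a mixed-integer convex formulation is $\omega(m,k)\log_2n_f\pm O(1)$ (Corollary~\ref{cor:pieces}).
\item For fixed $n_f=d\ge2$ and fixed $k$, the exponent is $kd$ in the sense of Table~\ref{tab} (Theorem~\ref{thm:nf}).
\item If $n_l$ is fixed too, the exponent is at most $n_l+\lfloor m_f/2\rfloor+O(1)$ for fixed $m_f$, and at most $n_l+n_f+O(1)$ for fixed $n_f$ (Theorem~\ref{thm:leader}). Hence a quadratic exponent needs $\Omega(m^2)$ leader variables. Under the Exponential Time Hypothesis (ETH), $O(m^2)$ of them are enough (Theorem~\ref{thm:eth}).
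\end{itemize}

\subsection{Techniques and Related Work}

The lower bound rests on one observation. A pessimistic leader faces a separate worst-case response for each coupling constraint, so the same $m$ rows can be used $k$ times. We use \textit{all} rows to test whether \textit{one} number chosen by the leader belongs to a set of order $n_f^{\lfloor m/2\rfloor}$ values. We then superimpose $m-1$ distorted copies of this test, each of which is almost blind to the numbers examined by the others.

Several ingredients have precedents. Amenta and Ziegler \cite{AZ} showed that an $m$-dimensional polytope with $n$ facets can have a planar shadow with $\Theta(n^{\lfloor m/2\rfloor})$ vertices. Lemma~\ref{lem:fold} is a version of this fact with prescribed vertices on a parabola. It uses repeated folding, as do the approximations in \cite{BTN,Yarotsky}. Buchheim and Duer \cite{BD} force a leader variable into a finite set with two follower rows, which corresponds to a single level of our construction. Lemma~\ref{lem:digits} adapts the way in which Pardalos and Vavasis \cite{PV} and Matsui \cite{Matsui} obtain integrality from one concave square.

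The algorithm of Theorem~\ref{thm:alg} keeps the idea of a hyperplane arrangement from \cite{KP}, but uses fewer hyperplanes in a smaller dimension. Its counting argument is the one known for Minkowski sums \cite{GS} and chamber complexes \cite{BFS}. Chamber complexes were applied to stochastic bilevel programs in \cite{MSS}. Theorem~\ref{thm:leader} builds on the view of basic solutions in reverse convex programming \cite{HJ}.

Section~\ref{sec:m} treats a fixed number of follower constraints, with the algorithm in Section~\ref{sec:m-alg} and the lower bounds in Section~\ref{sec:m-lb}. Section~\ref{sec:n} treats fixed numbers of variables in the same order. Section~\ref{sec:concl} lists open questions.

\medskip\noindent\textbf{Notation.} Vectors and matrices are set in boldface, $\mathbf{e}_i$ is a unit vector, $\mathbf 1$ is the all-ones vector, and $[k]:=\{1,\dots,k\}$. We write $m:=m_f$ and $r:=\lfloor m/2\rfloor$. Multiplicative constants may depend on the parameters that are fixed. A term $O(1)$ \textit{in an exponent} is always a universal constant.

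\section{Complexity for a Fixed Number of Follower Constraints}\label{sec:m}

\subsection{Assumptions and Basis Reformulation}

As in \cite{KP}, we assume the following.
\begin{itemize}
\item[\textbf{A1.}] The set $\tilde X$ and all sets $Y(\x)$, $\x\in\tilde X$, are nonempty polytopes.
\end{itemize}
Every instance that we construct satisfies \textbf{A1}. We use two standard hypotheses \cite{IP}. ETH states that, for some $s>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{s\nu})$. SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. Standard facts on linear programming and encoding lengths can be found in \cite{Schrijver}.

Put $\psi_j(\x):=\max\{\bg_j^\top\y:\y\in R(\x)\}$, so that \eqref{eq:coupling} reads $\mathbf{a}_j^\top\x+\psi_j(\x)\le h_j$. With slack variables, the follower's constraints become
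\[
\mathbf{W}\bar\y=\bb(\x),\quad\bar\y\ge\mathbf0,\qquad\text{where }\mathbf{W}:=[\mathbf{G}_f\ \ \mathbf{I}],\quad\bb(\x):=\mathbf{h}_f-\mathbf{A}_f\x .
\]
Let $K\subseteq\R^m$ be the cone generated by the columns of $\mathbf{W}$. For a basis $B$ of $\mathbf{W}$, let $K_B:=\{\bb:\mathbf{W}_B^{-1}\bb\ge\mathbf0\}$. Let $\y_B(\x)$ be the $\y$-part of the basic solution, which is affine in $\x$.

\begin{lemma}\label{lem:bases}
Under Assumption \textbf{A1}, for every $j\in[k]$ there is a family $\mathcal{B}_j$ of bases such that:
\begin{itemize}
\item[(i)] the cones $K_B$, $B\in\mathcal{B}_j$, cover $K$, and one containing a given rational $\bb\in K$ can be found in polynomial time;
\item[(ii)] if $B\in\mathcal{B}_j$ and $\bb(\x)\in K_B$, then $\y_B(\x)\in R(\x)$ and $\psi_j(\x)=\bg_j^\top\y_B(\x)$;
\item[(iii)] $|\mathcal{B}_j|=O(n_f^{\,r})$ for fixed $m_f$, and $|\mathcal{B}_j|=O(m_f^{n_f})$ for fixed $n_f$. The family can be listed in time $|\mathcal{B}_j|N^{O(1)}$.
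\end{itemize}
\end{lemma}
\begin{proof}
Consider the lexicographic minimization of $(\mathbf{d}_f^\top\y,\,-\bg_j^\top\y,\,\bar y_1,\dots,\bar y_{n_f+m})$. For each basis, every nonbasic variable $\bar y_i$ has a vector of reduced costs. This vector does not depend on $\bb$. It is nonzero, because its entry for the objective $\bar y_i$ equals $1$. Let $\mathcal{B}_j$ consist of the bases for which all these vectors are lexicographically positive. Such a basis is lexicographically optimal whenever it is feasible, which gives (ii).

Combine the objectives with weights $1,\varepsilon,\varepsilon^2,\dots$ into one cost vector $\bar{\mathbf{d}}$. By Cramer's rule, we can choose $\varepsilon>0$ of polynomial encoding length so that every reduced cost of $\bar{\mathbf{d}}$ has the sign of the first nonzero entry of the corresponding vector. Then $\{\mathbf{u}\in\R^m:\mathbf{W}^\top\mathbf{u}\le\bar{\mathbf{d}}\}$ is a simple pointed polyhedron, and its vertices correspond bijectively to $\mathcal{B}_j$. It is nonempty by \textbf{A1}. Maximizing $\bb^\top\mathbf{u}$ over it gives (i).

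By the upper bound theorem \cite{McMullen}, a polyhedron defined by $n$ inequalities in fixed dimension $m$ has $O(n^{\lfloor m/2\rfloor})$ vertices. Also, $|\mathcal{B}_j|\le\binom{n_f+m_f}{n_f}$. A search of the connected graph of vertices, with one pivot per edge, lists $\mathcal{B}_j$. This proves (iii).
\end{proof}

For a tuple $\mathbf{B}=(B_1,\dots,B_k)\in\mathcal{B}_1\times\dots\times\mathcal{B}_k$, define the polytope
\begin{equation}\label{eq:piece}
F(\mathbf{B}):=\big\{\x\in\tilde X:\ \bb(\x)\in K_{B_j},\ \ \mathbf{a}_j^\top\x+\bg_j^\top\y_{B_j}(\x)\le h_j\quad\forall j\in[k]\big\}.
\end{equation}
By Lemma~\ref{lem:bases}, the feasible set of \PB{} is the union of these polytopes.

In the optimistic case one basis is enough. For $B\in\mathcal{B}_1$, put
\begin{equation}\label{eq:graph}
\begin{aligned}
X_B&:=\{\x\in\tilde X:\ \bb(\x)\in K_B\},\\
Z_B&:=\{(\x,\y):\ \x\in X_B,\ \y\in Y(\x),\ \mathbf{d}_f^\top\y\le\mathbf{d}_f^\top\y_B(\x)\}.
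\end{aligned}
\end{equation}
The sets $X_B$ cover $\tilde X$, and $Z_B$ is the graph of $R$ over $X_B$. Hence \OB{} reduces to $|\mathcal{B}_1|$ linear programs. This gives the optimistic upper bounds in Table~\ref{tab}.

\subsection{Polynomial-Time Solvability}\label{sec:m-alg}

When $k\ge m$, most tuples in \eqref{eq:piece} are unnecessary, because all $k$ bases have to be feasible for the same vector $\bb\in\R^m$.

\begin{theorem}\label{thm:alg}
Fix $m_f=m\ge2$, and let
\[
\Phi:=\begin{cases}n_f^{\,kr},&k\le m-1,\\[2pt] \min\{k\,n_f^{\,r},\ n_f^{\,m-1}\}^{m-1},&k\ge m.\end{cases}
\]
Under Assumption \textbf{A1}, the feasible set of \PB{} is a union of $O(\Phi)$ polytopes, and \PB{} can be solved in time $\Phi\cdot N^{O(1)}\le N^{\omega(m,k)+O(1)}$. The number $k$ need not be fixed.
\end{theorem}
\begin{proof}
The last inequality follows from $kn_f\le N$ and $r\ge1$. If $k\le m-1$, we minimize over every polytope $F(\mathbf{B})$.

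Let $k\ge m$. Let $\mathcal{H}$ be the set of hyperplanes spanned by facets of the cones $K_B$, $B\in\bigcup_j\mathcal{B}_j$. Each is spanned by $m-1$ columns of $\mathbf{W}$, from which we compute a normal vector. Thus $|\mathcal{H}|=O(\min\{kn_f^r,n_f^{m-1}\})$. A \textit{cell} is the closure of a connected component of $K\setminus\bigcup\mathcal{H}$. Each of the cones $K_B$ is a union of cells. Hence the cells are full-dimensional pointed cones that cover $K$, and a cone $K_B$ that contains an interior point of a cell contains the whole cell.

A \textit{test point} is the solution $\bb$ of a nonsingular system
\begin{equation}\label{eq:test}
\bn_i^\top\bb=\varepsilon^i,\qquad i\in[m],
\end{equation}
where $\bn_1$ is a signed unit vector $\pm\mathbf{e}_{i'}$ and $\bn_2,\dots,\bn_m$ are signed normals of members of $\mathcal{H}$. There are $O(|\mathcal{H}|^{m-1})=O(\Phi)$ test points. We claim that, for small $\varepsilon>0$, every cell $C$ has a test point in its interior.

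Take faces $\{\mathbf0\}=C_0\subset C_1\subset\dots\subset C_m=C$ with $\dim C_i=i$. Choose $\bn_1$ positive on $C_1\setminus\{\mathbf0\}$. For $i\ge2$, let $\bn_i$ be the inner normal of a facet of $C$ that contains $C_{i-1}$ but not $C_i$. These vectors are linearly independent, and the span of $C_i$ is the common kernel of $\bn_{i+1},\dots,\bn_m$. So the dual basis $\bv_1,\dots,\bv_m$ has $\bv_i$ in the span of $C_i$, and the solution of \eqref{eq:test} is $\bb=\sum_i\varepsilon^i\bv_i$.

Let $\bn$ be any inner facet normal of $C$, and let $i$ be the first index such that $\bn$ does not vanish on $C_i$. On the span of $C_i$, the form $\bn$ is a positive multiple of $\bn_i$. Therefore the lowest nonzero coefficient of $\bn^\top\bb$, as a polynomial in $\varepsilon$, is positive. This proves the claim. By Cramer's rule, one $\varepsilon$ of polynomial encoding length works for all cells.

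For each test point in $K$, use Lemma~\ref{lem:bases}(i) to find a tuple $\mathbf{B}$ whose $k$ cones contain it, and minimize over $F(\mathbf{B})$. If $\x$ is feasible, then $\bb(\x)$ lies in some cell, and $\x\in F(\mathbf{B})$ for the tuple found at an interior test point of that cell. Hence these $O(\Phi)$ polytopes cover the feasible set.
\end{proof}

\begin{corollary}\label{cor:wp}
Drop Assumption \textbf{A1} and, as in \cite{BD}, require $R(\x)\neq\emptyset$ for feasibility. The threshold version of \PB{}, parameterized by $m_f$, is $\mathrm{W[P]}$-complete.
\end{corollary}
\begin{proof}
W[P]-hardness is proved in \cite[Theorem 4.3]{BD} for followers with equality constraints and nonnegative variables. Writing each equation as two inequalities doubles $m_f$.

For membership, it suffices to give a polynomial-time verifier that guesses $f(m)\log N$ bits, for a computable $f$ \cite{FG}. Assumption \textbf{A1} was needed only to ensure $\mathcal{B}_j\ne\emptyset$ and boundedness of the pieces. If a feasible $\x$ exists, then each lexicographic problem in Lemma~\ref{lem:bases} has an optimum at $\bb(\x)$, so every $\mathcal{B}_j$ is nonempty. The test-point argument is valid for every $k$ and $m$. The verifier guesses a system \eqref{eq:test} by naming $m-1$ columns for each hyperplane, which takes $O(m^2\log N)$ bits. It computes a tuple $\mathbf{B}$, rejecting if there is none, and checks the threshold on $F(\mathbf{B})$. Every $F(\mathbf{B})$ consists of feasible points, so no guess leads to a false acceptance.
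\end{proof}

\subsection{Lower Bounds}\label{sec:m-lb}

We now show that a pessimistic follower can enforce about $\omega(m,k)\log_2n_f$ binary choices. Let $m\ge2$ and $1\le k\le m-1$. The construction has two more parameters, an alphabet size $p\ge2$ and a block length $\tau\ge1$. The case $p=2$ is enough for this section. Put
\[
D:=\{1-p,\,3-p,\dots,p-1\},\qquad\beta:=4p,\qquad q:=p^\tau,\qquad\rho:=\beta^{r\tau},\qquad\eta:=\tfrac1{4k}.
\]
The set $D$ of \textit{digits} has $p$ elements, is symmetric about $0$, and has spacing $2$. For real numbers $|\xi_i|\le p-1$ and every $n\geq0$,
\begin{equation}\label{eq:tail}
\Big|\sum_{0\le i<n}\beta^i\xi_i\Big|\le\frac{p-1}{\beta-1}\,\beta^n\le\frac{\beta^n}{4}.
\end{equation}
For $i\in\{0,\dots,r\}$, let $T_i:=\{\sum_{0\le n<i\tau}\beta^n\xi_n:\ \xi_n\in D\}$. Then $T_0=\{0\}$ and $T_i=-T_i\subseteq[-\rho,\rho]$.

The first lemma reproduces the function $-t^2$ on all $q^r$ points of $T_r$ by a linear program with only $r(q+1)$ variables.

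\begin{lemma}\label{lem:fold}
There is a list of $r(q+1)$ points $\bv\in[-m\rho,m\rho]^{m-1}$ with payoffs $\pi(\bv)$ such that:
\begin{itemize}
\item[(i)] for every $t\in[-\rho,\rho]$, some probability distribution on the list has mean $t\mathbf{e}_1$ and expected payoff at least $-t^2$;
\item[(ii)] for every $t\in T_r$, there is an affine function $\ell_t$ with $\ell_t(\bv)\ge\pi(\bv)$ on the list, $\ell_t(t\mathbf{e}_1)=-t^2$, $\ell_t(\mathbf0)\ge0$ and $\|\nabla\ell_t\|_\infty\le\rho^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a level $i\in[r]$. Let $c_1<\dots<c_q$ be the numbers $\sum_{(i-1)\tau\le n<i\tau}\beta^n\xi_n$ with $\xi_n\in D$. By \eqref{eq:tail}, distinct digit strings give numbers at distance at least $\beta^{(i-1)\tau}$, while the elements of $T_{i-1}$ have absolute value at most $\beta^{(i-1)\tau}/4$. Moreover, $T_i=\bigcup_a(c_a+T_{i-1})$. Define the \textit{corners} $\mu_0:=-\rho$, $\mu_q:=\rho$ and $\mu_a:=(c_a+c_{a+1})/2$ for $0<a<q$, and set
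\[
z_i(\mu):=(-1)^a(\mu-c_a)\qquad\text{for }\mu\in[\mu_{a-1},\mu_a],\ a\in[q].
\]
The function $z_i$ is continuous with slopes $\pm1$, and $|z_i(\mu)|$ is the distance from $\mu$ to $\{c_1,\dots,c_q\}$. It maps $[-\rho,\rho]$ into itself and $T_i$ into $T_{i-1}$. Between consecutive corners, both $z_i(\mu)$ and $z_i(\mu)^2-\mu^2$ are affine in $\mu$.

We use the $2r-1$ coordinates $v'_1,\dots,v'_r,v''_1,\dots,v''_{r-1}$, ordered so that $v'_r$ comes first. If $m$ is odd, we append a zero coordinate. For each level $i$ and each corner $\mu$ of $z_i$, the list has one point, given by
\[
v'_i=r\mu,\qquad v'_{i-1}=-rz_i(\mu),\qquad v''_i=r,\qquad v''_{i-1}=-r,\qquad\pi(\bv)=r\big(z_i(\mu)^2-\mu^2\big).
\]
Its other coordinates are zero, and the nonexistent coordinates $v'_0,v''_0,v''_r$ are ignored. Given $t\in[-\rho,\rho]$, define $t_r:=t$ and $t_{i-1}:=z_i(t_i)$ for $i=r,\dots,1$.

(i) At each level $i$, split the mass $1/r$ between two consecutive corners so that their weighted average is $t_i$. The corresponding averages of $z_i(\mu)$ and of $z_i(\mu)^2-\mu^2$ are $t_{i-1}$ and $t_{i-1}^2-t_i^2$. For $i<r$, levels $i$ and $i+1$ cancel in the coordinates $v'_i$ and $v''_i$, so the mean is $t\mathbf{e}_1$. The expected payoff telescopes to $t_0^2-t^2\ge-t^2$.

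(ii) If $t\in T_r$, then $t_0=0$. Put
\[
\ell_t(\bv):=t^2-2\sum_{i=1}^rt_iv'_i+\sum_{i=1}^{r-1}\Big(t_i^2-\frac ir\,t^2\Big)v''_i .
\]
The last three properties in (ii) are immediate. The expression $1-\sum_{i<r}\frac irv''_i$ equals $r$ at the points of level $r$ and $0$ at all other points of the list. Hence, at the point with level $i$ and corner $\mu$,
\[
\ell_t(\bv)=r\big(t_i^2-2t_i\mu-t_{i-1}^2+2t_{i-1}z_i(\mu)\big).
\]
Since $z_i$ is $1$-Lipschitz, we obtain $\ell_t(\bv)-\pi(\bv)=r\big((\mu-t_i)^2-(z_i(\mu)-z_i(t_i))^2\big)\ge0$.
\end{proof}

Prescribing the total mass and the mean of a distribution in $\R^{m-1}$ already takes $m$ rows. The next lemma shows that these rows can nevertheless serve $k$ different inputs.

\begin{lemma}\label{lem:overlay}
There is a follower with $m$ constraints, $n_f=k\big(r(q+1)+2(m-1)\big)$ variables and right-hand side affine in $\w\in[-\rho,\rho]^{m-1}$, whose feasible set $Y(\w)$ is always a nonempty polytope, with the following property. For suitable vectors $\bg_1,\dots,\bg_k$ and a number $M$, the functions $\psi_j(\w):=\max\{\bg_j^\top\y:\y\in Y(\w)\}$ satisfy
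\begin{subequations}
\begin{align}
\psi_j(\w)&\ge M-w_j^2-\eta/2&&\text{for all }\w,\label{eq:low}\\
\psi_j(\w)&\le M-w_j^2+\eta/2&&\text{whenever }w_j\in T_r.\label{eq:up}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Put $H:=m\rho^3$ and $\gamma:=\eta/(2H)$. Let $V$ be the list of Lemma~\ref{lem:fold}, extended by the $2(m-1)$ points $\pm m\rho\,\mathbf{e}_i$ with payoff $-H$. The inequality $\ell_t\ge\pi$ holds at the new points as well, and their convex hull contains $[-\rho,\rho]^{m-1}$.

For $j\in[k]$, define the invertible linear map
\[
\mathbf{S}_j\w:=(w_j,\ \gamma\w_{-j}),
\]
where $\w_{-j}$ lists the coordinates other than $w_j$. All points $\mathbf{S}_j^{-1}\bv$, $\bv\in V$, lie in the cube $[-L,L]^{m-1}$, where $L:=m\rho/\gamma$. This cube is contained in the simplex $\Delta$ with vertices $-L\mathbf1$ and $-L\mathbf1+2mL\mathbf{e}_i$, $i\in[m-1]$. Let $\lambda_1,\dots,\lambda_m$ be the barycentric coordinate functions of $\Delta$. Points of $\Delta$ have $1$-norm at most $3mL$. With $M:=3mL\rho^2$, we therefore have
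\begin{equation}\label{eq:M}
\ell_t(\mathbf{S}_j\mathbf{u})\ge-M\qquad\text{for all }\mathbf{u}\in\Delta,\ t\in T_r,\ j\in[k].
\end{equation}

The follower has a variable $y_{j,\bv}\ge0$ for each $j\in[k]$ and $\bv\in V$. Its constraints are
\begin{equation}\label{eq:follower}
\sum_{j\in[k]}\sum_{\bv\in V}\lambda_i(\mathbf{S}_j^{-1}\bv)\,y_{j,\bv}\le\lambda_i(\w),\qquad i\in[m].
\end{equation}
The vector $\y=\mathbf0$ is feasible, and the sum of the rows gives $\mathbf1^\top\y\le1$. We set
\[
\bg_j^\top\y:=\sum_{\bv\in V}\big(\pi(\bv)+M\big)\,y_{j,\bv}.
\]

To prove \eqref{eq:low}, write $\mathbf{S}_j\w=(1-\gamma)\,w_j\mathbf{e}_1+\gamma\,(w_j,\w_{-j})$. Represent $w_j\mathbf{e}_1$ by Lemma~\ref{lem:fold}(i), and $(w_j,\w_{-j})$ by the added points. The mixture is a distribution on $V$ with mean $\mathbf{S}_j\w$ and expected payoff at least $-w_j^2-\gamma H$. Use it as $(y_{j,\bv})_{\bv\in V}$ and set all other variables to zero. Then \eqref{eq:follower} holds with equality, and \eqref{eq:low} follows.

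To prove \eqref{eq:up}, let $t:=w_j\in T_r$ and $\y\in Y(\w)$. Place an atom of mass $y_{j',\bv}$ at $\mathbf{S}_{j'}^{-1}\bv$ for all $j'$ and $\bv$. Place the slack of row $i$ at the vertex of $\Delta$ where $\lambda_i=1$. The result is a probability distribution on $\Delta$ with mean $\w$. Give the atom $(j,\bv)$ the payoff $\pi(\bv)$, and give the atoms with $j'\neq j$ and the vertices of $\Delta$ the payoff $-M$. The expected payoff is $\bg_j^\top\y-M$. By Lemma~\ref{lem:fold}(ii) and \eqref{eq:M}, the payoff of an atom at $\mathbf{u}$ is at most $\ell_t(\mathbf{S}_j\mathbf{u})$. Taking expectations,
\[
\bg_j^\top\y-M\le\ell_t(\mathbf{S}_j\w)\le-t^2+\gamma\rho^2\|\w_{-j}\|_1\le-t^2+\gamma H .\qedhere
\]
\end{proof}

It remains to give the leader access to the digits of $w_j$. Let
\[
Q:=\conv\{(c,\,c^2,\,\sigma,\,c\sigma):\ c\in D,\ \sigma\in\{-1,1\}\}\subseteq\R^4 .
\]
By the upper bound theorem, $Q$ is described by $O(p^2)$ inequalities. They have $O(\log p)$-bit coefficients and can be computed in time $p^{O(1)}$. A \textit{register} consists of leader variables $\xi_i,\alpha_i,\zeta_i$, for positions $0\le i<r\tau$, subject to the linear constraints
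\begin{equation}\label{eq:register}
(\xi_i,\alpha_i,\sigma_i,\zeta_i)\in Q,\qquad\text{where }\sigma_i:=4\beta^{-i}\sum_{0\le n<i}\beta^n\xi_n .
\end{equation}
We associate with it the affine expressions
\[
w:=\sum_i\beta^i\xi_i,\qquad s:=\sum_i\beta^{2i}\Big(\alpha_i+\frac{\zeta_i}2\Big),\qquad\delta_i(c):=\frac{\alpha_i-2c\,\xi_i+c^2}4\quad(c\in D).
\]

\begin{lemma}\label{lem:digits}
Every solution of \eqref{eq:register} satisfies $|w|\le\rho$, $\delta_i(c)\ge0$ and
\begin{equation}\label{eq:defect}
s-w^2\ \ge\ \sum_i\min_{c\in D}\delta_i(c).
\end{equation}
For arbitrary digits $\xi_i\in D$, the choice $\alpha_i=\xi_i^2$, $\zeta_i=\xi_i\sigma_i$ is a solution, which we call exact. It has $w\in T_r$, $s=w^2$ and $\delta_i(c)=(\xi_i-c)^2/4$.
\end{lemma}
\begin{proof}
By \eqref{eq:tail}, $|w|\le\rho$ and $|\sigma_i|\le1$ whenever all $|\xi_n|\le p-1$. Expanding the square gives $w^2=\sum_i\beta^{2i}(\xi_i^2+\xi_i\sigma_i/2)$. The claims on exact solutions follow.

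For a general solution and a fixed $i$, write the point in \eqref{eq:register} as $\E(A,A^2,\Sigma,A\Sigma)$, with random variables $A\in D$ and $\Sigma\in\{-1,1\}$. Then $\alpha_i-\xi_i^2=\Var A$ and $\delta_i(c)=\E(A-c)^2/4\ge0$. Let $A'$ be a copy of $A$ that is independent of $(A,\Sigma)$. Distinct digits differ by at least $2$, so
\[
|\zeta_i-\xi_i\sigma_i|=|\E\,(A-A')\Sigma|\le\E|A-A'|\le\tfrac12\E(A-A')^2=\Var A .
\]
Thus position $i$ contributes at least $\beta^{2i}\Var A/2$ to $s-w^2$. On the other hand, $\min_c\delta_i(c)\le\E(A-A')^2/4=\Var A/2$. Summing over $i$ proves \eqref{eq:defect}.
\end{proof}

A \textit{constraint system} has $\nu$ variables with values in $D$ and a list of $\kappa$ forbidden partial assignments. It is \textit{satisfiable} if some full assignment extends none of them. For $p=2$, this is satisfiability of a formula in conjunctive normal form (CNF).

\begin{theorem}\label{thm:sim}
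Let $m\ge2$, $1\le k\le m-1$, $p\ge2$ and $\tau\ge1$. From a constraint system with $\nu\le kr\tau$ variables and $\kappa$ forbidden partial assignments, one can construct an instance of \PB{} satisfying \textbf{A1} such that:
\begin{itemize}
\item[(i)] it has $m$ follower constraints, $k\big(r(p^\tau+1)+2(m-1)\big)$ follower variables, $k$ coupling constraints, $3\nu+1$ leader variables and $O(\nu p^2)+\kappa$ further leader constraints;
\item[(ii)] its optimal value is $0$ if the system is satisfiable, and lies in $[3/4,1]$ otherwise.
\end{itemize}
For fixed $m$, all numbers have $O(\tau\log p)$ bits, and the construction takes time $p^\tau(p+\tau+\kappa)^{O(1)}$.
\end{theorem}
\begin{proof}
The leader has $k$ registers, with expressions $w_j,s_j$ for $j\in[k]$, and a variable $\theta\in[0,1]$. Assign the $\nu$ variables of the system to distinct positions among the $kr\tau$ available ones. At every unused position, fix a digit $c$ and substitute $\xi_i=c$, $\alpha_i=c^2$, $\zeta_i=c\sigma_i$. Then \eqref{eq:register} holds there automatically. For each forbidden assignment $(c_i)_{i\in I}$, where $I$ is a set of positions, impose
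\begin{equation}\label{eq:nogood}
\theta+\sum_{i\in I}\delta_i(c_i)\ge1 .
\end{equation}
These constraints define the polytope $\tilde X$, and a translation makes its variables nonnegative.

Put $w_j:=0$ for $k<j\le m-1$. Take the follower of Lemma~\ref{lem:overlay} with $\mathbf{d}_f=\mathbf0$, so that $R(\x)=Y(\w)$. The leader minimizes $\theta$ subject to the coupling constraints
\begin{equation}\label{eq:final}
s_j+\bg_j^\top\y\le M+\eta/2\qquad\forall\,\y\in R(\x),\ \forall\,j\in[k].
\end{equation}

If all registers are exact, then \eqref{eq:final} holds by \eqref{eq:up}. Together with $\theta=1$ this gives a feasible point, and \textbf{A1} holds. If, in addition, the digits form a satisfying assignment, then every sum in \eqref{eq:nogood} has a term that is at least $1$. Hence $\theta=0$ is feasible.

Conversely, at any feasible point, \eqref{eq:low} and \eqref{eq:final} give $s_j-w_j^2\le\eta$ for all $j$. Choose at each position a digit $c_i^*$ that minimizes $\delta_i$. Summing \eqref{eq:defect} over the registers yields
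\begin{equation}\label{eq:round}
\sum_i\delta_i(c_i^*)\le k\eta=\tfrac14 .
\end{equation}
If the system is unsatisfiable, then $(c_i^*)$ extends a forbidden assignment, and its constraint \eqref{eq:nogood} forces $\theta\ge3/4$. The bounds on sizes and time follow from the explicit formulas above.
\end{proof}

\begin{theorem}\label{thm:seth}
Assume SETH, and fix $m\geq2$ and $k\geq1$ with $\omega:=\omega(m,k)\ge2$. For no $\varepsilon>0$ can \PB{} with $m$ follower constraints and at most $k$ coupling constraints be solved in time $O(N^{\omega-\varepsilon})$. This holds under \textbf{A1}, and even for distinguishing optimal value $0$ from optimal value at least $3/4$. For $k=1$, the same is true of \OB.
\end{theorem}
\begin{proof}
By \eqref{eq:omega}, we may assume $k\le m-1$, so that $\omega=kr$. We may also assume $\varepsilon\le1$. Given a CNF formula with $\nu$ variables and $\kappa$ clauses, apply Theorem~\ref{thm:sim} with $p=2$ and $\tau=\lceil\nu/\omega\rceil$. Both $N$ and the construction time are at most $2^{\nu/\omega}(\nu+\kappa)^{O(1)}$. An $O(N^{\omega-\varepsilon})$ algorithm would therefore decide satisfiability in time $2^{(1-\varepsilon/\omega)\nu}$ times a polynomial, for every clause width. This contradicts SETH.

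If $k=1$, replace $\mathbf{d}_f=\mathbf0$ by $\mathbf{d}_f=-\bg_1$. Every optimal response then has $\bg_1^\top\y=\psi_1(\w)$, so the optimistic problem has the same feasible leader decisions as before.
\end{proof}

With $k=m-1$, Theorems~\ref{thm:alg} and~\ref{thm:seth} give the exponent $(m-1)\lfloor m/2\rfloor$ for an unrestricted number of coupling constraints. For instance, ten follower constraints lead to the exponent $5$ in the optimistic case and $45$ in the pessimistic case, up to the universal additive constant.

The construction also limits reformulations, with no complexity hypothesis. A \textit{mixed-integer convex formulation} of a set with $n$ integer variables expresses it as a projection of $C\cap(\R^{n'}\times\mathbb{Z}^n)$, where $C$ is convex and $n'$ is arbitrary.

\begin{corollary}\label{cor:pieces}
Fix $m\ge2$ and $k\ge1$, and consider the instances of \PB{} that satisfy \textbf{A1} and have $m$ follower constraints, at most $k$ coupling constraints and at most $n_f$ follower variables. In the worst case, the least number of convex sets whose union is the feasible set is $\Theta(n_f^{\omega(m,k)})$. In the worst case, the least number of integer variables in a mixed-integer convex formulation is $\omega(m,k)\log_2n_f\pm O(1)$.
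\end{corollary}
\begin{proof}
Theorem~\ref{thm:alg} gives $O(n_f^{\omega(m,k)})$ polytopes. Label them by distinct binary vectors of logarithmic length, append the labels as coordinates, and take the convex hull. This proves both upper bounds.

For the lower bounds, assume $k\le m-1$ and apply Theorem~\ref{thm:sim} with $p=2$, $\kappa=0$, $\nu=kr\tau$ and $\tau=\log_2n_f-O(1)$. The exact solutions with $\theta=0$ are $2^\nu$ feasible points. At the midpoint of any two of them, some position has $\delta_i(-1)=\delta_i(1)=1/2$, which violates \eqref{eq:round}. So no convex subset of the feasible set contains two of these points. Finally, we use the parity argument of \cite{LVZ}. With fewer than $\nu$ integer variables, two of the points would have lifts whose integer parts agree modulo $2$, and their midpoint would be feasible.
\end{proof}

\section{Complexity for Fixed Numbers of Variables}\label{sec:n}

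We now ask what changes when the number of leader or follower variables is fixed.

\subsection{Polynomial-Time Solvability}

For fixed $n_l$ and $n_f$, the arrangement method of \cite[Corollary 2]{KP} has an exponent of order $n_ln_f$. In view of Theorem~\ref{thm:seth}, one might expect this product to be necessary as well. In fact, it can be replaced by a sum.

\begin{theorem}\label{thm:leader}
Under Assumption \textbf{A1}, \PB{} can be solved in time $N^{n_l+\lfloor m_f/2\rfloor+O(1)}$ for fixed $n_l$ and $m_f$, and in time $N^{n_l+n_f+O(1)}$ for fixed $n_l$ and $n_f$. The number of coupling constraints is arbitrary.
\end{theorem}
\begin{proof}
Order the points $\x$ lexicographically by $(\mathbf{c}^\top\x,x_1,\dots,x_{n_l})$. Suppose that the problem is feasible. Its feasible set is compact by \eqref{eq:piece}, so it has a least point $\x^*$. Choose $B\in\mathcal{B}_1$ with $\x^*\in X_B$.

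By \eqref{eq:graph}, each function $\mathbf{a}_j^\top\x+\psi_j(\x)-h_j$ is, on $X_B$, a minimum of finitely many affine functions. Let $(f_i)_{i\in I}$ list these $k$ functions together with the affine functions whose nonpositivity defines $X_B$. Then $|I|=O(N)$. For each $i$, choose an affine function $\ell_i$ with $\ell_i\ge f_i$ on $X_B$ and $\ell_i(\x^*)=f_i(\x^*)$. For the functions that define $X_B$, take $\ell_i=f_i$.

The polytope $\{\x:\ell_i(\x)\le0,\ i\in I\}$ contains $\x^*$ and consists of feasible points, so $\x^*$ is its least point. Apply linear programming duality to the objective $\mathbf{c}+\sum_i\varepsilon^i\mathbf{e}_i$ for small $\varepsilon>0$. It gives a set $I'\subseteq I$ of $n_l$ constraints, all tight at $\x^*$, such that $\x^*$ is the least point of the cone $\{\x:\ell_i(\x)\le0,\ i\in I'\}$. Reflecting through $\x^*$, we see that $\x^*$ is the \textit{greatest} point of $\{\x:\ell_i(\x)\ge0,\ i\in I'\}$. The latter cone contains
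\[
P(B,I'):=\{\x\in X_B:\ f_i(\x)\ge0\ \ \forall i\in I'\},
\]
and $P(B,I')$ contains $\x^*$. Hence $\x^*$ is the greatest point of $P(B,I')$.

The set $P(B,I')$ does not depend on the unknown functions $\ell_i$, and it has a linear description of polynomial size with additional variables. Indeed, a reversed coupling constraint holds if and only if there is $\y^j$ with $(\x,\y^j)\in Z_B$ and $\mathbf{a}_j^\top\x+\bg_j^\top\y^j\ge h_j$. The algorithm computes the greatest point of each nonempty $P(B,I')$, tests it for feasibility, and returns the best feasible one. If there is none, the problem is infeasible. There are $O(|\mathcal{B}_1|N^{n_l})$ pairs $(B,I')$, and Lemma~\ref{lem:bases}(iii) completes the proof.
\end{proof}

\subsection{Lower Bounds}

By Theorem~\ref{thm:leader}, an exponent of order $m^2$ is possible only if $n_l=\Omega(m^2)$. The next result uses large alphabets to show that this many leader variables are enough.

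\begin{theorem}\label{thm:eth}
Assume ETH. There are constants $c>0$ and $E_0$ with the following property. If $m\geq2$, $k$ and $n$ are fixed and $E:=\min\{n,\omega(m,k)\}\ge E_0$, then \PB{} with $m$ follower constraints, at most $k$ coupling constraints and at most $n$ leader variables cannot be solved in time $O(N^{cE})$, even under \textbf{A1}.
\end{theorem}
\begin{proof}
We may assume $k\le m-1$. Let $\nu:=\min\{kr,\lfloor(n-1)/3\rfloor\}$, so that $\nu\ge E/4$ for large $E$. Given a 3-CNF formula with $\nu_0$ variables, split the variables into $\nu$ blocks of nearly equal size. Regard each block as one variable over an alphabet of size $p=2^{\lceil\nu_0/\nu\rceil}$. A clause involves at most three blocks, so the formula becomes a constraint system with $\kappa=O(p^3)$.

Theorem~\ref{thm:sim} with $\tau=1$ produces, in time $p^{O(1)}$, an instance with at most $n$ leader variables and $N=O(p^5)$. An $O(N^{cE})$ algorithm would decide the formula in time $O(2^{(20c+c_0/E)\nu_0})$, where $c_0$ is universal. For small $c$ and large $E_0$, this contradicts ETH.
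\end{proof}

For $n_l\ge m$, Theorems~\ref{thm:alg}, \ref{thm:leader} and~\ref{thm:eth} show that the best exponent is $\Theta(\min\{n_l,\,km,\,m^2\})$ under ETH. In particular, ETH excludes time $f(m)N^{o(m^2)}$ for every function $f$.

Finally, we fix $n_f$. The right-hand side of the follower now has unbounded dimension, and the exponent keeps growing with $k$.

\begin{theorem}\label{thm:nf}
Fix $n_f=d\ge2$ and $k\ge1$. Under Assumption \textbf{A1}, \PB{} can be solved in time $N^{kd+O(1)}$. Under SETH, it cannot be solved in time $O(N^{kd-\varepsilon})$ for any $\varepsilon>0$. For $k=1$, the lower bound also holds for \OB.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:piece} and Lemma~\ref{lem:bases}(iii).

For the lower bound, put $\mathbf{p}_j:=(j,j^2,1,\dots,1)\in\R^d$ and $u_j(\y):=2jy_1-y_2-j^2$ for $j\in[k]$. Let $v_i(\y):=y_i$ for $i\ne2$, and $v_2(\y):=-\sum_{i\ne2}y_i$. Define
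\[
\phi_{j,i}(\y):=u_j(\y)+\tfrac12v_i(\y-\mathbf{p}_j),\qquad j\in[k],\ i\in[d].
\]
For fixed $j$, these $d$ functions vanish at $\mathbf{p}_j$, have linearly independent gradients, and sum to $d\,u_j$. For $j'\ne j$, we have $\phi_{j',i}(\mathbf{p}_j)\le-(j-j')^2+|j-j'|/2<0$.

Take a CNF formula, padded to have $\nu=kd\tau$ variables. The leader chooses $\boldsymbol\xi\in[0,1]^\nu$, split into blocks $\boldsymbol\xi^{j,i}$ of length $\tau$. The follower has $\mathbf{d}_f=\mathbf0$, the bounds $\mathbf0\le\y\le(k^2+1)\mathbf1$, and the constraints
\[
\phi_{j,i}(\y)\le\|\boldsymbol\xi^{j,i}-\mathbf{z}\|_1\qquad\forall\,j\in[k],\ i\in[d],\ \mathbf{z}\in\{0,1\}^\tau .
\]
The right-hand sides are affine and nonnegative on the cube, so every $\mathbf{p}_j$ is a feasible response. The coupling constraints are $u_j(\y)\le0$, $j\in[k]$.

If all blocks $\boldsymbol\xi^{j,i}$, $i\in[d]$, are binary, then every response has $\phi_{j,i}(\y)\le0$ for all $i$. Hence coupling constraint $j$ holds. If some $\boldsymbol\xi^{j,i}$ is not binary, then all its right-hand sides are positive. Move slightly from $\mathbf{p}_j$ so that $\phi_{j,i}$ increases while $\phi_{j,i'}$ stays zero for $i'\ne i$. This gives a response with $u_j(\y)>0$. Thus the coupling constraints hold exactly when $\boldsymbol\xi$ is binary.

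The leader minimizes $\theta\in[0,1]$, subject to $\theta$ plus the sum of the literals of each clause being at least $1$. The optimal value is $0$ if the formula is satisfiable, and $1$ otherwise. Assumption \textbf{A1} holds, and $N$ is at most $2^{\nu/(kd)}$ times a polynomial in the size of the formula. Both lower bounds now follow as in the proof of Theorem~\ref{thm:seth}.
\end{proof}

With $\tau=1$ and growing $k$, the same reduction runs in polynomial time. This recovers the NP-hardness result of \cite{KP} for every fixed $n_f\ge2$ and completes Table~\ref{tab}.

\section{Conclusion}\label{sec:concl}

With a fixed number $m$ of follower constraints, optimistic and pessimistic BLPs are both polynomially solvable. Under SETH, their exponents are nevertheless $\lfloor m/2\rfloor$ and $(m-1)\lfloor m/2\rfloor$, up to a universal additive constant. The gap arises because each pessimistic coupling constraint can reuse all rows of the follower. It stops growing at $m-1$ coupling constraints because the common right-hand side has only $m-1$ degrees of freedom up to scaling.

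We leave three questions open. First, if only the nonzero matrix entries are counted in the input length, our lower bounds remain valid, but for unrestricted $k$ Theorem~\ref{thm:alg} gives an exponent that is larger by $m-1$. We do not know which bound is right in that model. Second, it is open whether the bound on the number of pieces in Theorem~\ref{thm:alg} is tight when $k$ grows with $n_f$. Third, for a fixed number of leader variables $n_l\geq m$, we have determined the exponent only up to a constant factor.

\end{document}
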